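# Sharp graph-based feature selection for high-dimensional linear discriminant analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A high-dimensional linear discriminant rule is easiest to interpret when its active features can be identified. Graph-based sparse LDA is known to identify them if there are $o(\sqrt{n/\ln p})$ of them and each has a coefficient much larger than $\sqrt{\ln p/n}$. In this paper, we remove both requirements for any known graph that contains the conditional independence graph. We propose a step-down selector and bound its error probability in finite samples, without sparsity, eigenvalue or irrepresentability conditions. When the active set is a union of connected components, the bound is that of an oracle that knows the covariance matrix, with the signal reduced by a fraction $O\{(w+\ln p)/n\}$. Here $w$ is the treewidth of the graph. Together with a lower bound for all selectors, this determines the signal needed for selection consistency up to a factor $1+o(1)$ whenever $w+\ln p=o(n)$. The number of active features may far exceed $n$. When $w/n\to\nu\in(0,1)$, the required signal grows by at most a factor $1/(1-\nu)$, and this factor cannot be improved.

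*Keywords:* Gaussian graphical models; Minimax threshold; Selection consistency; Treewidth

*AMS subject classifications:* 62H30, 62C20

## 1. Introduction

Many classification studies aim to learn which features separate the classes, as well as to predict labels. In linear discriminant analysis (LDA), the classes are Gaussian with a common covariance matrix. The relevant features then form the support of the discriminant vector $\boldsymbol\beta^*$. Recovering this support is difficult when the dimension $p$ exceeds the sample size $n$.

High-dimensional versions of LDA either plug in regularized moment estimates [24] or estimate $\boldsymbol\beta^*$ directly [7,20]. For the direct approach, Cai and Zhang [8] found the minimax rates of estimation and classification. Mai et al. [20] proved selection consistency when the number $s$ of active features satisfies $s^2\ln p=o(n)$. Kolar and Liu [15] reduced the sample size to order $s\ln p$, and Gaynanova and Kolar [11] treated several classes. These selection results use an irrepresentability condition and a lower bound on every active coefficient.

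None of these methods uses a feature graph. Building on the penalties in [22,27], Liu, Yu and Liu [19] introduced graph-based sparse LDA (GSLDA), which they derived from the graph of the precision matrix. Their Theorem 1 gives selection consistency when no edge joins an active feature to an inactive one. However, it still assumes $s^2\ln p=o(n)$ and coefficients much larger than $\sqrt{\ln p/n}$. It therefore leaves open how much the graph can help.

Two other lines of work are close to ours. The first tests a mean vector through successive regressions. This idea is due to Roy [23], and Mudholkar and Subbaiah [21] combined the resulting $p$-values. Graphical versions appear in [9,14]. Li, Qiu and Li [18] showed that a banded version asymptotically matches the test with known covariance. Their result concerns a fixed significance level and assumes bounded eigenvalues, a bandwidth $o(n)$ and small individual mean shifts. The second line studies selection in Gaussian sequence models with known noise [6,13]. In particular, Butucea et al. [5] characterized exact recovery for groups of equal size.

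In this paper, we propose a graph-based step-down selector (GSDS). Our main theorem compares it with the known-covariance chi-square rule at every cutoff and every signal strength. The theorem needs none of the five assumptions in [19]. Under their assumption on the graph, it yields the optimal signal threshold, including the constant, for components of arbitrary sizes. We also find the exact cost of the unknown covariance for a family of graphs whose treewidth is proportional to $n$. The main tool is a finite-sample comparison of the two-sided $t$ and $z$ tests. Throughout, the graph must contain the graph of the precision matrix. The theorem in [19] also allows unrelated graphs, and we do not improve it in that case.

Section 2 develops the selector, and Section 3 describes its implementation. Section 4 states the upper and lower bounds, which Section 5 applies to several graphs. Section 6 discusses what remains open. All proofs are in the Appendix.

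## 2. Methodology

We first relate the signal in a group of features to a sequence of small regressions. We then combine these regressions into a selector.

### 2.1. Motivation and problem setting

Let $X\mid(G=g)\sim\mathcal N(\boldsymbol\mu^{(g)},\boldsymbol\Sigma)$ for $g\in\{1,2\}$, with $\boldsymbol\Sigma$ positive definite and class probabilities $\pi_1,\pi_2$. Write
$$\boldsymbol\Omega=(\omega_{j\ell})=\boldsymbol\Sigma^{-1},\qquad \boldsymbol\delta=\boldsymbol\mu^{(1)}-\boldsymbol\mu^{(2)},\qquad \boldsymbol\beta^*=\boldsymbol\Omega\boldsymbol\delta,\qquad \Delta=\boldsymbol\delta^\top\boldsymbol\Omega\boldsymbol\delta .$$
The active set is $A=\{j:\beta_j^*\ne0\}$, and $s=|A|$. We are given a graph $\mathcal G$ on the features such that $\omega_{j\ell}=0$ for all distinct nonadjacent $j,\ell$.

We observe $n$ independent labeled points, with feature columns $\mathbf X_1,\dots,\mathbf X_p\in\mathbb R^n$. Except in Corollary 2, probabilities are conditional on the labels $g_1,\dots,g_n$, with class sizes $n_1,n_2\ge1$. Put $\bar n=n_1n_2/n$ and $y_i=\mathbf 1(g_i=1)-n_1/n$, so that $\|\mathbf y\|_2^2=\bar n$. Let $\hat{\boldsymbol\delta}$ be the difference of the class averages.

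Fix a partition of the features into $K$ *blocks* such that $A$ is a union of blocks. Singletons always qualify. Under the graph assumption of [19], so do the connected components of $\mathcal G$. For a block $C$, let $\partial C$ be the set of outside features adjacent to $C$. For a block $C$ and any feature set $B$, define
$$\Delta_C=\boldsymbol\beta_C^{*\top}(\boldsymbol\Omega_{CC})^{-1}\boldsymbol\beta_C^*,\qquad D_B=\boldsymbol\delta_B^\top(\boldsymbol\Sigma_{BB})^{-1}\boldsymbol\delta_B,\qquad D_\emptyset=0 .$$
Thus $C$ is active exactly when $\Delta_C>0$. If $C$ is a connected component, an oracle that knows $\boldsymbol\Sigma$ can threshold
$$\bar n\,\hat{\boldsymbol\delta}_C^\top\boldsymbol\Omega_{CC}\hat{\boldsymbol\delta}_C\sim\chi^2_{|C|}(\bar n\Delta_C),\tag{1}$$
where $\chi_q^2(\lambda)$ is the noncentral chi-square law with mean $q+\lambda$. We aim to match (1) even when $|C|\gg n$.

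Order the features within each block. For $j\in C$, let $P_j$ contain each earlier feature of $C$ that is joined to $j$ by a path in $C$ whose interior vertices all come after $j$. A single edge counts as such a path. Put $B_j=\partial C\cup P_j$, and call $w_C=\max_{j\in C}|P_j|$ the *width* of $C$. The next result is a form of the usual recursive factorization [17].

**Proposition 1.** *For each block $C$ there are constants $\sigma_j>0$ and $\theta_j$, with $\sum_{j\in C}\theta_j^2=\Delta_C$, such that the following holds. Given $\mathbf X_{\partial C}$ and the columns of $C$ that precede $j$,*
$$\mathbf X_j\sim\mathcal N(\mathbf m_j+\sigma_j\theta_j\mathbf y,\ \sigma_j^2\mathbf I_n)\quad\text{for some }\mathbf m_j\in\operatorname{span}(\mathbf 1,\mathbf X_{B_j}).$$
*Moreover, $D_{C\cup\partial C}=D_{\partial C}+\Delta_C$.*

### 2.2. Formulation of GSDS

Let $\boldsymbol\Pi_B$ project onto the orthogonal complement of $\operatorname{span}(\mathbf 1,\mathbf X_B)$. Put $L(B)=\|\boldsymbol\Pi_B\mathbf y\|_2^2$, so that $L(\emptyset)=\bar n$. Call a block *eligible* if $n_C=n-|\partial C|$ is at least $w_C+3$. For $j$ in an eligible block, the squared partial correlation with the label and its degrees of freedom are
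$$r_j^2=1-L(B_j\cup\{j\})/L(B_j),\qquad m_j=n-2-|B_j| .$$
Let $H_m:[0,1)\to[0,\infty)$ be the increasing map that carries the $\mathrm{Beta}(1/2,m/2)$ law to $\chi_1^2$.

Fix $\alpha\in(0,1)$, and let $\rho_C$ be the upper $\alpha/p$ quantile of $\mathrm{Beta}\{(w_C+1)/2,(n_C-w_C-2)/2\}$. Define
$$Z_j=\begin{cases}H_{m_j}(r_j^2)&\text{if }L(B_j\cup\{j\})\ge(1-\rho_C)L(\partial C),\\ \infty&\text{otherwise,}\end{cases}\qquad T_C=\sum_{j\in C}Z_j .\tag{2}$$
Given finite cutoffs $t_C\ge0$, GSDS returns the union $\hat A$ of the eligible blocks with $T_C>t_C$.

**Remark 1.** Adjusting for $P_j$ weakens the signal in feature $j$ when $P_j$ already explains much of $\mathbf y$. Such a fit is itself evidence that $C$ is active, and the second case of (2) then selects the block. This is why no upper bound on the signal or on the condition number is needed. Adding a rarely triggered rule to a quadratic statistic is in the spirit of power enhancement [10].

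## 3. Graph ordering and method implementation

### 3.1. Graph ordering

The smallest width over all orderings of $C$ is the treewidth of the subgraph induced by $C$ [4]. An optimal ordering can be hard to find, but our bounds hold for whichever ordering is used. Given the ordering, GSDS requires one regression per feature. The width enters the bounds through $\rho_C$.

**Lemma 1.** *For every eligible block,*
$$\rho_C\le\big\{\sqrt{w_C+1}+\sqrt{2\ln(p/\alpha)}\big\}^2/(n_C-1).$$

### 3.2. Cutoffs and parameter estimation

The *default cutoff* $t_C$ is the upper $\alpha/K$ quantile of $\chi^2_{|C|}$. It depends on no unknown quantity.

To estimate $\boldsymbol\beta^*$, let $\partial j$ be the set of neighbors of $j$, and put $\mathcal N^{(j)}=\partial j\cup\{j\}$. For $j\in\hat A$ with $|\mathcal N^{(j)}|\le n-2$, regress $\mathbf X_j$ on $(\mathbf 1,\mathbf y,\mathbf X_{\partial j})$. Let $\hat a_j$ be the coefficient of $\mathbf y$ and $\hat\sigma_j^2$ the unbiased residual variance. Set $\hat\beta_j=\hat a_j/\hat\sigma_j^2$, and set all other coordinates to zero.

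## 4. Theoretical properties

Section 4.1 bounds the selection error of GSDS, and Section 4.2 shows that the bound is sharp. We write $F_q(t;\lambda)=\Pr\{\chi_q^2(\lambda)\le t\}$.

### 4.1. Selection consistency

For comparison, we recall the assumptions of [19]. Let $\tilde{\boldsymbol\Sigma}=\boldsymbol\Sigma+\pi_1\pi_2\boldsymbol\delta\boldsymbol\delta^\top$ and $\boldsymbol\beta^\dagger=\tilde{\boldsymbol\Sigma}^{-1}\boldsymbol\delta=\boldsymbol\beta^*/(1+\pi_1\pi_2\Delta)$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum.

- (A1) $p=O\{\exp(n^\gamma)\}$ and $s=o(n^a)$, where $0<\gamma<1$ and $0<a<(1-\gamma)/2$.
- (A2) $A$ is a union of connected components of $\mathcal G$.
- (A3) $\|(\tilde{\boldsymbol\Sigma}_{AA})^{-1}\|_\infty\le\varphi$ for a constant $\varphi$.
- (A4) $\|\tilde{\boldsymbol\Sigma}_{A^cA}(\tilde{\boldsymbol\Sigma}_{AA})^{-1}\|_\infty$ is smaller than a ratio of penalty weights.
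- (A5) $b=\min_{j\in A}|\beta_j^\dagger|\gg\sqrt{\ln p/n}$.

Theorem 1 of [19] states that GSLDA then recovers $A$ and estimates $\boldsymbol\beta^\dagger$ with $\ell_\infty$ error $O(\sqrt{\ln p/n})$, with probability $1-O(p^{-c})$ for some $c>0$. In our model, (A2) makes the norm in (A4) zero.

Our analysis starts from an inequality for a single regression.

**Lemma 2** (*Comparison of $t$ and $z$ tests*). *Let $U\sim\chi_1^2(\lambda)$ and $U'\sim\chi_m^2$ be independent, with $m\ge1$ and $\lambda\ge0$. For every $x\in(0,1)$,*
$$\Pr\{U/(U+U')\le x\}\le F_1\{H_m(x);(1-x)\lambda\}.$$

In words, take the two-sided $t$ test whose critical squared correlation is $x$. It is at least as powerful as the $z$ test of the same level with noncentrality multiplied by $1-x$. Asymptotic comparisons of these tests are classical [12]. Since Lemma 2 has no remainder, it can be applied to any number of features without accumulating error. This leads to our main result.

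**Theorem 1** (*Selection error*). *If every active block is eligible, then for all cutoffs,*
$$\Pr(\hat A\ne A)\le\alpha+\sum_{C\not\subseteq A}\{1-F_{|C|}(t_C;0)\}+\sum_{C\subseteq A}\mathrm E\,F_{|C|}\{t_C;(1-\rho_C)L(\partial C)\Delta_C\}.\tag{3}$$
*Under (A2), with the components as blocks, $L(\partial C)=\bar n$. The two sums are then the error probabilities of the oracle statistics (1), with $\Delta_C$ replaced by $(1-\rho_C)\Delta_C$.*

The next two results give explicit conditions for selection and estimation. Their numerical constants are not optimized.

**Corollary 1.** *Use the default cutoffs, and put $u=\ln(K/\alpha)$. Suppose every active block satisfies*
$$n\ge32\{|\partial C|+w_C+1+\ln(p/\alpha)\},\qquad \bar n\Delta_C\ge96(1+D_{\partial C})\big(\sqrt{|C|u}+u\big).\tag{4}$$
*Then $\Pr(\hat A\ne A)\le5\alpha$.*

**Proposition 2.** *Suppose $n\ge64\{|\mathcal N^{(j)}|+\ln(s/\alpha)\}$ for all $j\in A$. With probability at least $1-6\alpha-\Pr(\hat A\ne A)$, we have $\hat A=A$ and*
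$$|\hat\beta_j-\beta_j^*|\le9\sqrt{\omega_{jj}(1+D_{\mathcal N^{(j)}})\ln(s/\alpha)/\bar n}\quad\text{for all }j\in A .$$

In particular, GSDS has the guarantees stated for GSLDA under the assumptions of [19].

**Corollary 2.** *Let the labels be random, with fixed $\pi_1,\pi_2>0$, and assume (A1)–(A3) and (A5). Use the components as blocks, $\alpha=1/p$ and the default cutoffs. With probability $1-O(1/p)$,*
$$\hat A=A\quad\text{and}\quad\|\hat{\boldsymbol\beta}/(1+\pi_1\pi_2\Delta)-\boldsymbol\beta^\dagger\|_\infty=O(\sqrt{\ln p/n}).$$

Conditions (4) are much weaker than these assumptions. Assumption (A1) forces $n\gg s^2\ln p$, while under (A2) we need only $n\gtrsim w_C+\ln(p/\alpha)$, where $w_C<s$. Assumptions (A3) and (A5) force $n\Delta_C\gg|C|\ln p$, while we need only $\bar n\Delta_C\gtrsim\sqrt{|C|u}+u$. Individual coefficients may be arbitrarily small.

### 4.2. Optimality

In this subsection, the blocks are the connected components. Fix an integer $1\le k\le K$ and positive numbers $\boldsymbol\lambda=(\lambda_C)$. Let $\Theta(k,\boldsymbol\lambda)$ be the set of models in Section 2.1 that satisfy (A2), have at most $k$ active components, and have $\bar n\Delta_C\ge\lambda_C$ on each of them. For positive integers $\mathbf q=(q_C)$, define
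$$\mathcal R(k,\mathbf q,\boldsymbol\lambda)=\inf_{(t_C)}\Big[\sum_C\{1-F_{q_C}(t_C;0)\}+\max_{|S|\le k}\sum_{C\in S}F_{q_C}(t_C;\lambda_C)\Big],$$
where $S$ ranges over sets of components.

**Theorem 2** (*Optimal threshold*). *Let $\mathcal R=\mathcal R(k,(|C|),\boldsymbol\lambda)$.*

*(i) Fix any $\boldsymbol\Sigma$ compatible with $\mathcal G$. Over the members of $\Theta(k,\boldsymbol\lambda)$ with this covariance, every selector has worst-case error probability at least $\mathcal R/(6+4\mathcal R)$, even if it knows $\boldsymbol\Sigma$.*

*(ii) Suppose all components are eligible, and put $\lambda_C^+=\lambda_C/(1-\rho_C)$. Then GSDS satisfies*
$$\inf_{(t_C)}\ \sup_{\Theta(k,\boldsymbol\lambda^+)}\Pr(\hat A\ne A)\le\mathcal R+\alpha .$$

Suppose $\max_Cw_C+\ln p=o(n)$, and take $\alpha=1/n$. Then $\max_C\rho_C\to0$ by Lemma 1. Thus $\mathcal R\to0$ is necessary for selection consistency when $\boldsymbol\Sigma$ is known. When $\boldsymbol\Sigma$ is unknown, it is sufficient once the signals are multiplied by $1+o(1)$.

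Larger widths carry a real cost. A *$w$-tree* is built from a clique of $w$ vertices by adding one or more vertices in turn, each joined to an existing clique of size $w$. In this order its width is $w$. The AR($w$) graph is an example.

**Theorem 3** (*Cost of the unknown covariance*). *Suppose every component is a $w$-tree, with $1\le w\le n-2$. Let $\underline\rho$ be the lower $\alpha/K$ quantile of $\mathrm{Beta}\{w/2,(n-1-w)/2\}$, and put*
$$\mathcal R'=\mathcal R\big(k,(|C|-w),(1-\underline\rho)\boldsymbol\lambda\big).$$
*Then every selector has worst-case error probability at least $(1-\alpha)\mathcal R'/(6+4\mathcal R')$ over $\Theta(k,\boldsymbol\lambda)$.*

For large components of equal size, Theorems 1 and 3 give the threshold in closed form.

**Corollary 3.** *Let every component be a $w$-tree on $q$ vertices, and let $\lambda_C=\lambda$ for all $C$. Suppose $K\to\infty$, $w+\ln K=o(q)$, $\ln p=o(n)$ and $w/n\to\nu\in[0,1)$. Define*
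$$\lambda^\circ=\frac{2\sqrt q\,\big(\sqrt{\ln K}+\sqrt{\ln k}\big)}{1-\nu},$$
*and fix $\epsilon\in(0,1)$.*

*(i) If $\lambda\ge(1+\epsilon)\lambda^\circ$, then GSDS with $\alpha=1/\ln K$ and the default cutoffs is uniformly consistent over $\Theta(k,\boldsymbol\lambda)$.*

*(ii) If $\lambda\le(1-\epsilon)\lambda^\circ$, then no selector is uniformly consistent over $\Theta(k,\boldsymbol\lambda)$.*

The numerator of $\lambda^\circ$ has the form familiar from sequence models [5,13]. The denominator shows that the factor $1-\rho_C$ in Theorem 1 cannot be improved to first order.

## 5. Examples

We apply the results to four graph structures. The first two are of the types used in the simulations of [19]. We assume $\bar n\asymp n$ and take $\alpha=1/K$, with $K\to\infty$.

**Example 1** (*Blockwise model*). If the components are cliques of size $q$, then $w_C=q-1$. GSDS attains the optimal threshold once $n\gg q+\ln p$, however many cliques are active.

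**Example 2** (*AR($d$) components*). Here $w_C\le d$ for every component size $q$. Hence $n\gg d+\ln p$ suffices, and $s$ may be as large as $e^{o(n)}$. Suppose the smallest eigenvalue of $\boldsymbol\Sigma$ is bounded away from zero. Then the signal condition in (4) holds if every active component satisfies
$$\frac1q\sum_{j\in C}\beta_j^{*2}\gtrsim\frac1n\Big(\sqrt{\frac{\ln K}q}+\frac{\ln K}q\Big).$$
For $q\gg\ln K$, exact recovery is therefore possible with every coefficient of order $o(n^{-1/2})$.

**Example 3** (*Pixel lattices*). An $h\times h$ lattice with four or eight neighbors per pixel has width at most $h+1$ in row order. For components with $q=h^2$ pixels, $n\gg\sqrt q+\ln p$ suffices.

**Example 4** (*Connected graph*). On a single AR($d$) chain, (A2) fails unless $A$ is empty or contains every feature. Suppose instead that $A$ is a union of known consecutive segments of length $q$. Then $|\partial C|\le2d$ and $w_C\le d$. Corollary 1 applies when $n\gtrsim d+\ln p$ and $n\Delta_C\gtrsim(1+D_{\partial C})(\sqrt{q\ln K}+\ln K)$.

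## 6. Discussion

A known conditional independence graph changes both requirements for feature selection in LDA. The sample size needs to exceed only a multiple of the width plus $\ln p$, and the signal can be pooled over whole components. Under (A2) and $w+\ln p=o(n)$, no selector improves on GSDS to first order, even with knowledge of the covariance matrix.

These results concern GSDS and make no new claim about the GSLDA estimator. Theorem 3 shows that the dependence on the width is exact for $w$-trees, but sparser graphs of the same treewidth may be easier. We have not proved optimality when $\partial C\ne\emptyset$. A graph estimated from independent data, such as unlabeled data, can be used on the event that it contains the true graph. The effect of missing edges remains to be studied.

## Appendix. Proofs of the theoretical results

We use the following inequalities from [3, Lemma 8.1]. For $W\sim\chi_q^2(\lambda)$ and $x>0$,
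$$\Pr\{W\ge q+\lambda+2\sqrt{(q+2\lambda)x}+2x\}\le e^{-x},\qquad \Pr\{W\le q+\lambda-2\sqrt{(q+2\lambda)x}\}\le e^{-x}.\tag{5}$$
Recall that $\chi_q^2(\lambda)$ is the law of $\chi^2_{q+2J}$ with $J\sim\mathrm{Poisson}(\lambda/2)$. This also defines it for $q=0$ and shows that $F_q(t;\lambda)$ is nonincreasing in $\lambda$. The vectors $\mathbf 1$, $\mathbf y$ and any $n-2$ or fewer columns are almost surely linearly independent, so (2) is well defined.

### A.1. Proof of Proposition 1

Let $V=X_C+(\boldsymbol\Omega_{CC})^{-1}\boldsymbol\Omega_{C,\partial C}X_{\partial C}$. By the Gaussian conditioning formula, within each class $V$ is independent of $X_{\partial C}$ and has precision matrix $\boldsymbol\Omega_{CC}$. Its class means differ by $(\boldsymbol\Omega_{CC})^{-1}\boldsymbol\beta_C^*$. The squared Mahalanobis distance between them is thus $\Delta_C$, which gives $D_{C\cup\partial C}=D_{\partial C}+\Delta_C$.

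On any simple path in $C$ from $j$ to an earlier vertex, the first vertex that precedes $j$ belongs to $P_j$. Hence $P_j$ separates $j$ from its other predecessors in the induced subgraph. By the global Markov property [17], the within-class regression of $V_j$ on its predecessors involves only $V_{P_j}$. Its slope $\boldsymbol\gamma_j$ and residual variance $\sigma_j^2$ are common to both classes.

The variables $(V_j-\boldsymbol\gamma_j^\top V_{P_j})/\sigma_j$ form an invertible linear transform of $V$ with identity within-class covariance. Let $\theta_j$ be their mean differences. Invariance of the Mahalanobis distance gives $\sum_j\theta_j^2=\Delta_C$. Substituting the definition of $V$ gives the stated law of $\mathbf X_j$. □

### A.2. Proof of Lemma 1

Put $d=w_C+1$, $N=n_C-1$ and $x=\ln(p/\alpha)$. Let $Q\sim\mathrm{Beta}\{d/2,(N-d)/2\}$. The product of $Q$ and an independent $\chi_N^2$ variable is $\chi_d^2$. By Jensen's inequality, for $0<\eta<1/2$,
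$$\mathrm Ee^{\eta(NQ-d)}\le e^{-\eta d}(1-2\eta)^{-d/2}\le\exp\{d\eta^2/(1-2\eta)\}.$$
As in [16], Markov's inequality with $\eta=\sqrt x/(\sqrt d+2\sqrt x)$ gives $\Pr(NQ\ge d+2\sqrt{dx}+2x)\le e^{-x}$. Finally, $d+2\sqrt{dx}+2x\le(\sqrt d+\sqrt{2x})^2$. □

### A.3. Proof of Lemma 2

Write $U=U_0+U_1$, where $U_0\sim\chi_1^2$, $U_1\sim\chi_0^2(\lambda)$ and $U'$ are independent. Then
$$-\ln\frac{U'}{U+U'}=V_0+V_1,\qquad V_0=\ln\Big(1+\frac{U_0}{U'}\Big),\quad V_1=\ln\Big(1+\frac{U_1}{U_0+U'}\Big).$$
Since $U_0/U'$ is independent of $U_0+U'$, the variables $V_0$ and $V_1$ are independent. Put $h(v)=H_m(1-e^{-v})$, so that $h(V_0)\sim\chi_1^2$, and put $c=m-1/2$.

*Step 1.* We show that $h'\ge c$. This is a differential form of a bound of Wallace [26], proved by a hazard rate argument as in [2].

The densities of $V_0$ and $\chi_1^2/c$ satisfy
$$f_0(v)\propto e^{-mv/2}(1-e^{-v})^{-1/2},\qquad f_1(v)\propto v^{-1/2}e^{-cv/2}.$$
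Their ratio $f_0/f_1$ is proportional to $\{v/\sinh(v/2)\}^{1/2}$, which is decreasing. The hazard rates $\eta_i$ satisfy
$$1/\eta_i(v)=\int_0^\infty f_i(v+z)/f_i(v)\,dz .$$
It follows that $\eta_0\ge\eta_1$. It also follows that $\eta_1$ is decreasing, because $f_1(v+z)/f_1(v)$ increases with $v$.

The survival functions obey $\bar F_0(v)=\bar F_1\{h(v)/c\}$. Since $\eta_0\ge\eta_1$, we have $\bar F_0\le\bar F_1$, so $h(v)/c\ge v$. Taking logarithmic derivatives of the identity gives
$$h'(v)/c=\eta_0(v)/\eta_1\{h(v)/c\}\ge\eta_0(v)/\eta_1(v)\ge1 .$$

*Step 2.* We show that, for $z>0$,
$$\Pr(V_1\le z)\le F_0(cz;e^{-z}\lambda).\tag{6}$$
The relation between Poisson counts and arrival times gives
$$F_0(t;\lambda)=\Pr(J\le M_t),\tag{7}$$
where $J$ and $M_t$ are independent Poisson variables with means $\lambda/2$ and $t/2$.

Put $\gamma=e^{-z}$. The event $V_1\le z$ is the event $U_1\le(e^z-1)(U_0+U')$. Apply (7) conditionally on $U_0+U'\sim\chi^2_{m+1}$. This gives $\Pr(V_1\le z)=\Pr(J\le N)$, where $N$ is independent of $J$ and
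$$\mathrm E\,r^N=\psi(r)^{(m+1)/2},\qquad\psi(r)=\frac{\gamma}{1-(1-\gamma)r}.$$
Every positive power of $\psi$ is a negative binomial generating function, and $(m+1)/2\le c/2+1$. Hence $N$ is stochastically smaller than a variable with generating function $\psi\cdot\psi^{c/2}$.

Let $E_0,E_1,\dots$ be independent geometric variables with masses $\gamma(1-\gamma)^{l-1}$ for $l\ge1$. The factor $\psi$ is the generating function of $E_0-1$. The other factor is
$$\psi(r)^{c/2}=\exp\Big[\frac{cz}2\Big\{\sum_{l\ge1}\frac{(1-\gamma)^l}{lz}r^l-1\Big\}\Big].$$
It describes a sum of $M\sim\mathrm{Poisson}(cz/2)$ independent variables with masses $(1-\gamma)^l/(lz)$. Each is stochastically smaller than $E_1$, because the ratio of the masses is proportional to $1/l$. Therefore, with all variables independent,
$$\Pr(V_1\le z)\le\Pr(J<E_0+\dots+E_M).$$
Regard the $E_i$ as waiting times between successes in Bernoulli($\gamma$) trials. The last event says that the first $J$ trials contain at most $M$ successes. That number of successes is Poisson with mean $\gamma\lambda/2$ and is independent of $M$. Now (7) gives (6).

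*Step 3.* Let $v=-\ln(1-x)$. On the event $V_0<v$, apply (6) with $z=v-V_0$. Step 1 gives $cz\le h(v)-h(V_0)$, and $e^{-z}\ge e^{-v}$. Thus
$$\Pr(V_0+V_1\le v)\le\mathrm E\big[\mathbf 1(V_0<v)\,F_0\{h(v)-h(V_0);e^{-v}\lambda\}\big]=F_1\{h(v);e^{-v}\lambda\},$$
which is the claim. □

### A.4. Proof of Theorem 1

Fix an eligible block $C$, and condition on $\mathbf X_{\partial C}$. For $j\in C$, let $\mathcal F_j$ be generated by $\mathbf X_{\partial C}$ and the columns of $C$ that precede $j$. The projector $\boldsymbol\Pi_{B_j}$ is $\mathcal F_j$-measurable and has rank $m_j+1$. By Proposition 1, given $\mathcal F_j$,
$$\boldsymbol\Pi_{B_j}\mathbf X_j/\sigma_j\sim\mathcal N(\theta_j\boldsymbol\Pi_{B_j}\mathbf y,\ \boldsymbol\Pi_{B_j}).$$
The quantity $r_j^2$ is the squared cosine between this vector and $\boldsymbol\Pi_{B_j}\mathbf y$. Its conditional law is therefore that of $U/(U+U')$, with independent
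$$U\sim\chi_1^2\{L(B_j)\theta_j^2\},\qquad U'\sim\chi^2_{m_j}.\tag{8}$$

*Inactive blocks.* Here all $\theta_j$ vanish. By (8), the variables $H_{m_j}(r_j^2)$ are independent $\chi_1^2$ variables.

Let $d=|P_j|+1$. The columns $\boldsymbol\Pi_{\partial C}\mathbf X_\ell$, $\ell\in P_j\cup\{j\}$, are projections of the corresponding columns of the variable $V$ from Section A.1, which now has the same law in both classes. They span a uniformly distributed $d$-dimensional subspace of the range of $\boldsymbol\Pi_{\partial C}$, which has dimension $n_C-1$. Hence
$$1-L(B_j\cup\{j\})/L(\partial C)\sim\mathrm{Beta}\{d/2,(n_C-1-d)/2\}.$$
This law increases stochastically with $d$, and $d\le w_C+1$. So $\Pr(Z_j=\infty)\le\alpha/p$, and
$$\Pr(T_C>t_C)\le1-F_{|C|}(t_C;0)+\alpha|C|/p .\tag{9}$$

*Active blocks.* Put $L_0=(1-\rho_C)L(\partial C)$. We claim that, for every finite $z$,
$$\Pr(Z_j\le z\mid\mathcal F_j)\le F_1(z;L_0\theta_j^2).\tag{10}$$
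If $z\le0$ or $L(B_j)\le L_0$, the left side is zero, since $r_j^2>0$ almost surely. Otherwise, $Z_j\le z$ is equivalent to $r_j^2\le x$, where
$$x=\min\{H_{m_j}^{-1}(z),\ 1-L_0/L(B_j)\}\in(0,1)$$
is $\mathcal F_j$-measurable. By (8) and Lemma 2, this event has conditional probability at most $F_1\{H_{m_j}(x);(1-x)L(B_j)\theta_j^2\}$. Since $H_{m_j}(x)\le z$ and $(1-x)L(B_j)\ge L_0$, we obtain (10).

Take $Z_j'\sim\chi_1^2(L_0\theta_j^2)$, independent of each other and of the data given $\mathbf X_{\partial C}$. Replace $Z_j$ by $Z_j'$ in $T_C$, one at a time, starting from the last feature. The earlier scores are $\mathcal F_j$-measurable. By (10), no replacement decreases the probability that the sum is at most $t_C$. Since $\sum_j\theta_j^2=\Delta_C$,
$$\Pr(T_C\le t_C\mid\mathbf X_{\partial C})\le F_{|C|}(t_C;L_0\Delta_C).\tag{11}$$

Ineligible blocks are inactive by assumption and are never selected. Taking expectations and summing (9) and (11) over the blocks proves (3). □

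### A.5. Proofs of Corollary 1, Proposition 2 and Corollary 2

We first bound $L(B)$. If $|B|+1\le n/2$ and $0<x\le n/32$, then
$$\Pr\big[L(B)<\bar n/\{6(1+D_B)\}\big]\le2e^{-x}.\tag{12}$$
This is trivial for $B=\emptyset$. Otherwise, $\bar n/L(B)-1$ is Hotelling's two-sample statistic for $B$, divided by $n-2$. It is distributed as a ratio $\chi^2_{|B|}(\bar nD_B)/\chi^2_{n-1-|B|}$ of independent variables [1, Chapter 5]. By (5), with probability at least $1-2e^{-x}$, the denominator is at least $n/4$ and the numerator is at most
$$2|B|+2\bar nD_B+4x\le9n/8+nD_B/2 .$$
This proves (12).

*Proof of Corollary 1.* Let $C$ be active, and put $q=|C|$. By (4) and Lemma 1, $C$ is eligible and $\rho_C\le1/4$. Apply (12) with $B=\partial C$ and $x=\ln(p/\alpha)$. Outside an event of probability $2\alpha/p$, the noncentrality $\lambda$ in (3) is at least $12(\sqrt{qu}+u)$. Then
$$q+\lambda-2\sqrt{(q+2\lambda)u}\ge q+\lambda/2-2\sqrt{qu}-4u\ge q+2\sqrt{qu}+2u\ge t_C,$$
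where the last step uses (5). By (5) again, $F_q(t_C;\lambda)\le\alpha/K$. The three terms in (3) are thus at most $\alpha$, $\alpha$ and $3\alpha$. □

*Proof of Proposition 2.* Consider the regression of Section 3.2 for each $j\in A$, whether or not $j$ is selected. Put $x=\ln(s/\alpha)$ and $m=n-1-|\mathcal N^{(j)}|$. Then $m\ge n/2\ge2\bar n$ and $x/m\le1/32$. Given $\mathbf X_{\partial j}$, the regression is a normal linear model, so
$$\omega_{jj}\hat a_j\sim\mathcal N\{\beta_j^*,\ \omega_{jj}/L(\partial j)\},\qquad\omega_{jj}\hat\sigma_j^2\sim\chi_m^2/m .$$
By (5), (12) and the normal tail bound, with probability at least $1-6e^{-x}$,
$$|\omega_{jj}\hat a_j-\beta_j^*|\le\sqrt{12\omega_{jj}(1+D_{\partial j})x/\bar n},\qquad|\omega_{jj}\hat\sigma_j^2-1|\le\min\{1/2,\ 3\sqrt{x/m}\}.$$
On this event, the Cauchy–Schwarz inequality gives
$$|\hat\beta_j-\beta_j^*|\le2\sqrt{x/\bar n}\,\Big\{\sqrt{12\omega_{jj}(1+D_{\partial j})}+\tfrac3{\sqrt2}|\beta_j^*|\Big\}\le9\sqrt{\{\omega_{jj}(1+D_{\partial j})+\beta_j^{*2}\}x/\bar n}.$$
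Proposition 1 with $C=\{j\}$ gives $D_{\mathcal N^{(j)}}=D_{\partial j}+\beta_j^{*2}/\omega_{jj}$. A union bound over $A$ completes the proof. □

*Proof of Corollary 2.* Put $c_0=1+\pi_1\pi_2\Delta$. The Cauchy–Schwarz inequality gives $\tilde{\boldsymbol\Sigma}\preceq c_0\boldsymbol\Sigma$. By (A3), the smallest eigenvalue of $\boldsymbol\Sigma_{AA}$ is then at least $1/(c_0\varphi)$. Since $\boldsymbol\Sigma$ is block diagonal over the components, every active component $C$ and every $j\in A$ satisfy
$$\Delta_C=\boldsymbol\beta_C^{*\top}\boldsymbol\Sigma_{CC}\boldsymbol\beta_C^*\ge c_0|C|b^2/\varphi\gg|C|\ln p/n,\qquad\omega_{jj}\le c_0\varphi .$$
By Hoeffding's inequality and (A1), $\bar n\ge\pi_1\pi_2n/2$ with probability $1-O(1/p)$. Moreover, $w_C<s$, $|\mathcal N^{(j)}|\le s$ and $u\le2\ln p$. Corollary 1 and Proposition 2 therefore apply for large $n$. Since $1+D_{\mathcal N^{(j)}}\le1+\Delta\le c_0/(\pi_1\pi_2)$, dividing the bound of Proposition 2 by $c_0$ gives the stated rate. □

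### A.6. Proof of Theorem 2

Part (ii) follows from Theorem 1 and the monotonicity of $F_q$ in $\lambda$. For part (i), we use a lemma on sequence models. Its proof conditions a product prior on sparsity, as in [6]. The minimax theorem supplies the weights needed for unequal blocks.

**Lemma 3.** *Let $S$ be a random set of blocks. Given $S$, let the vectors $\boldsymbol\vartheta_C\in\mathbb R^{q_C}$ be independent, uniform on the sphere of radius $\sqrt{\lambda_C}$ for $C\in S$, and zero otherwise. Given these, observe independent $\boldsymbol\xi_C\sim\mathcal N(\boldsymbol\vartheta_C,\mathbf I)$. There is a law for $S$, supported on $|S|\le k$, under which every estimator of $S$ errs with probability at least $\mathcal R/(6+4\mathcal R)$, where $\mathcal R=\mathcal R(k,\mathbf q,\boldsymbol\lambda)$.*

*Proof.* Let $f_{0C}$ and $f_{1C}$ be the densities of $\chi^2_{q_C}$ and $\chi^2_{q_C}(\lambda_C)$. The likelihood ratio of $\boldsymbol\xi_C$ for $C\in S$ against $C\notin S$ is $(f_{1C}/f_{0C})(\|\boldsymbol\xi_C\|_2^2)$, and $f_{1C}/f_{0C}$ is strictly increasing. Let $b_C(a)$ be the type II error of the most powerful test of level $a$. This function is continuous and convex.

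The vertices of $\mathcal H=\{\boldsymbol\eta\in[0,1]^K:\sum_C\eta_C\le k\}$ are the indicators of sets of size at most $k$. Hence
$$\mathcal R=\min_{\mathbf a\in[0,1]^K}\max_{\boldsymbol\eta\in\mathcal H}\sum_C\{a_C+\eta_Cb_C(a_C)\}.$$
The objective is continuous, convex in $\mathbf a$ and affine in $\boldsymbol\eta$, on compact convex sets. The minimum and maximum can therefore be exchanged [25]. By the Neyman–Pearson lemma, some $\boldsymbol\eta\in\mathcal H$ satisfies
$$\mathcal R=\sum_C\int\min(f_{0C},\eta_Cf_{1C}).$$

Put each $C$ in $S$ independently, with odds $\eta_C/2$. Let $\mathcal E_C$ be the event that the true state of $C$ has smaller posterior probability than the other state. These events are independent, and
$$e:=\sum_C\Pr(\mathcal E_C)=\sum_C\frac{\int\min(f_{0C},\eta_Cf_{1C}/2)}{1+\eta_C/2}\ge\mathcal R/3 .$$
Let $M$ count the blocks $C$ for which $\mathcal E_C$ occurs and $|S\setminus\{C\}|\le k-1$. The latter event is independent of $\mathcal E_C$. It has probability at least $1/2$, because $\mathrm E|S|\le k/2$. Thus $\mathrm EM\ge e/2$ and $\mathrm EM^2\le\mathrm EM+e^2$, so
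$$\Pr(M>0)\ge\frac{(\mathrm EM)^2}{\mathrm EM+e^2}\ge\frac e{2+4e}\ge\frac{\mathcal R}{6+4\mathcal R}.$$

Now condition the prior on $|S|\le k$. Its Bayes rule chooses the set of size at most $k$ with the largest posterior probability. If $M>0$, then $|S|\le k$, and changing the state of one block gives a more probable set of size at most $k$. The Bayes rule then errs. Its error probability is at least $\Pr(M>0)/\Pr(|S|\le k)\ge\Pr(M>0)$. □

To prove (i), fix $\boldsymbol\Sigma$ and take $\boldsymbol\mu^{(1)}=n_2\boldsymbol\delta/n$ and $\boldsymbol\mu^{(2)}=-n_1\boldsymbol\delta/n$. Then $\hat{\boldsymbol\delta}$ is sufficient. The vectors $\boldsymbol\xi_C=\sqrt{\bar n}\,\boldsymbol\Omega_{CC}^{1/2}\hat{\boldsymbol\delta}_C$ are independent $\mathcal N(\boldsymbol\vartheta_C,\mathbf I)$, where $\boldsymbol\vartheta_C=\sqrt{\bar n}\,\boldsymbol\Omega_{CC}^{1/2}\boldsymbol\delta_C$ and $\|\boldsymbol\vartheta_C\|_2^2=\bar n\Delta_C$.

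Use the prior of Lemma 3. For $C\in S$, each entry of $\boldsymbol\beta_C^*$ is a nonzero linear functional of $\boldsymbol\vartheta_C$, so it is almost surely nonzero. The prior is thus supported on $\Theta(k,\boldsymbol\lambda)$, and Lemma 3 gives (i). □

### A.7. Proof of Theorem 3

We construct models in which all regressions in a component have nearly the same regressors. The unknown slopes then hide the part of $\mathbf y$ that lies in their span.

Order each component $C$ by its construction. Let $I_C$ be the initial clique, and let $P_j$ be the clique to which a later vertex $j$ is attached. Take the columns in $I_C$ to be independent $\mathcal N(\mathbf 0,\mathbf I_n)$. For $\sigma>0$ and $j\in C\setminus I_C$, define
$$\mathbf X_j=\sum_{\ell\in P_j}\mathbf X_\ell+\sigma\mathbf W_j,\qquad\mathbf W_j=a_j\mathbf 1+\mathbf X_{P_j}\boldsymbol\gamma_j+\theta_j\mathbf y+\boldsymbol\varepsilon_j,\tag{13}$$
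with independent $\boldsymbol\varepsilon_j\sim\mathcal N(\mathbf 0,\mathbf I_n)$. Each $P_j\cup\{j\}$ is a clique, so this is an LDA model compatible with $\mathcal G$. It has $\Delta_C=\|\boldsymbol\theta_C\|_2^2$, where $\boldsymbol\theta_C\in\mathbb R^{|C|-w}$. For known $\sigma$, the data are equivalent to the array of all $\mathbf X_{I_C}$ and $\mathbf W_j$.

At $\sigma=0$, every clique $P\subseteq C$ of size $w$ satisfies $\mathbf X_P=\mathbf X_{I_C}\mathbf Q_P$ for a fixed invertible matrix $\mathbf Q_P$. This follows by induction, since replacing one member of a basis by the sum of all members gives a basis.

*The prior.* Draw $(S,\boldsymbol\vartheta)$ from Lemma 3, with dimensions $|C|-w$ and noncentralities $(1-\underline\rho)\lambda_C$. Set $\boldsymbol\theta_C=\boldsymbol\vartheta_C/\{(1-\underline\rho)\bar n\}^{1/2}$. Independently, draw the vectors $\mathbf b_j=(a_j,\mathbf Q_{P_j}\boldsymbol\gamma_j)$ from $\mathcal N(\mathbf 0,\tau^2\mathbf I)$.

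For $C\in S$ we have $\bar n\Delta_C=\lambda_C$. With $\theta_\ell=0$ for $\ell\in I_C$, the likelihood ratio of the two classes shows that
$$\sigma\beta_\ell^*=\theta_\ell-\sum_{j:\,\ell\in P_j}(1+\sigma\gamma_{j\ell})\theta_j .$$
Each $\ell\in I_C$ belongs to some $P_j$, so this is almost surely nonzero for all $\ell\in C$. The prior is therefore supported on $\Theta(k,\boldsymbol\lambda)$ for all $\sigma,\tau>0$.

*The limit $\sigma\to0$.* Fix the other parameters. The array $(\mathbf X_{I_C},\mathbf W_j)$ is an affine function of the standard normal array $(\mathbf X_{I_C},\boldsymbol\varepsilon_j)$. The coefficients are polynomials in $\sigma$, and the linear part is triangular with unit diagonal. Its law thus converges in total variation to that of the model
$$\mathbf W_j=\mathbf D_C\mathbf b_j+\theta_j\mathbf y+\boldsymbol\varepsilon_j,\qquad\mathbf D_C=(\mathbf 1,\mathbf X_{I_C}).\tag{14}$$
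By dominated convergence over the prior, the minimax error is at least the Bayes error in (14), for every $\tau$.

*The limit $\tau\to\infty$.* Given $\mathbf D_C$, the column $\mathbf W_j$ is equivalent to the pair
$$\mathbf b_j+(\mathbf D_C^\top\mathbf D_C)^{-1}\mathbf D_C^\top(\theta_j\mathbf y+\boldsymbol\varepsilon_j),\qquad\boldsymbol\Pi_{I_C}(\theta_j\mathbf y+\boldsymbol\varepsilon_j).$$
The total variation distance between $\mathcal N(\mathbf 0,\tau^2\mathbf I)$ and any fixed translate tends to zero. Condition on everything except the $\mathbf b_j$, and apply dominated convergence. Replacing the first member of each pair by $\mathbf b_j$ then changes the joint law of $S$ and the data by $o(1)$. After this replacement, the first members are independent of everything else and can be discarded.

Given the matrices $\mathbf D_C$, a sufficient statistic for the second members is
$$\boldsymbol\xi_C=\Big(\frac{\mathbf y^\top\boldsymbol\Pi_{I_C}\mathbf W_j}{\sqrt{L(I_C)}}\Big)_{j\in C\setminus I_C}\sim\mathcal N(\kappa_C\boldsymbol\vartheta_C,\mathbf I),\qquad\kappa_C^2=\frac{L(I_C)}{(1-\underline\rho)\bar n}.$$
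The $\mathbf D_C$ are independent of $(S,\boldsymbol\vartheta)$, and $1-L(I_C)/\bar n\sim\mathrm{Beta}\{w/2,(n-1-w)/2\}$. So all $\kappa_C$ are at most $1$ with probability at least $1-\alpha$. On that event, $\boldsymbol\xi_C$ can be simulated from the observation in Lemma 3 by multiplying it by $\kappa_C$ and adding independent noise. The conditional Bayes error is then at least $\mathcal R'/(6+4\mathcal R')$. □

### A.8. Proof of Corollary 3

(i) Lemma 1 gives $\rho_C\le\nu+o(1)$. For large $n$, the components are eligible and the noncentralities in (3) are at least
$$\lambda'=(2+\epsilon)\sqrt q\,\big(\sqrt{\ln K}+\sqrt{\ln k}\big)=o(q).$$
By (5), $t_C\le q+\{2+o(1)\}\sqrt{q\ln K}$. With $x=\ln(k/\alpha)$, we also have
$$2\sqrt{(q+2\lambda')x}\le2\sqrt{q\ln k}+o(\sqrt{q\ln K}).$$
The lower tail bound in (5) now gives $F_q(t_C;\lambda')\le\alpha/k$ for large $n$. Theorem 1 bounds the error by $3\alpha\to0$.

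(ii) Apply Theorem 3 with $\alpha=1/2$. Write the beta variable as a ratio $\chi_w^2/\chi^2_{n-1}$, and apply (5) to both terms. Since $\ln K=o(n)$, this gives $\underline\rho\ge\nu-o(1)$.

Pass to a subsequence along which $\sqrt{\ln k/\ln K}\to\zeta\in[0,1]$. Put $q'=q-w$, $a=1-\epsilon/2$ and $v=2\sqrt{q'\ln K}$. For large $n$,
$$(1-\underline\rho)\lambda\le\lambda':=a(1+\zeta)v .$$

Let $W\sim\chi^2_{q'}(l)$ with $l=O(v)$, and put $Y=(W-q'-l)/v$. The chi-square moment generating function and $\ln K=o(q')$ give
$$(\ln K)^{-1}\ln\mathrm Ee^{\eta Y\ln K}\to\eta^2/4\quad\text{for every real }\eta .$$
By the Gärtner–Ellis theorem, $\Pr(\pm Y>x)=K^{-x^2+o(1)}$ for each fixed $x>0$.

Consider any cutoffs in the definition of $\mathcal R'$. If at least half of them are at most $q'+av$, the first sum is at least $K^{1-a^2+o(1)}\to\infty$. Otherwise, at least $\lceil k/2\rceil$ of them exceed $q'+av$, and the second term is at least
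$$\lceil k/2\rceil\,F_{q'}(q'+\lambda'-a\zeta v;\lambda').$$
For $\zeta>0$, this equals $K^{\zeta^2(1-a^2)+o(1)}\to\infty$. For $\zeta=0$, it is at least $1/2-o(1)$ by the central limit theorem. Hence $\liminf\mathcal R'\ge1/2$ along the subsequence, and Theorem 3 rules out uniform consistency. □
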